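\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{korr}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{de}[theo]{Definition}
\newtheorem{example}[theo]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theo]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\PP}{\mathbf P}
\newcommand{\EE}{\mathbf E}
\newcommand{\ve}{\varepsilon}
\newcommand{\uX}{\underline X}
\newcommand{\uU}{\underline U}
\newcommand{\Fe}{\mathcal F_N}
\newcommand{\nua}{\nu_{\bm\alpha}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\pf}[2]{\medskip\noindent\textsc{Proof of #1}~\ref{#2}. }
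\newcommand{\step}[1]{\smallskip\noindent\emph{#1} }
\newcommand{\QED}{\hfill$\Box$\medskip}

\title{High Minima of Infinite-Dimensional Dirichlet Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X=\sum_j\xi_j\phi_j$ be a random series of continuous functions with independent symmetric coefficients, $\xi_j^2\sim\operatorname{Gamma}(\alpha_j,1/2)$. Assume that the $\alpha_j$ are bounded and that the associated Gaussian series converges uniformly and has positive minimum energy. In finite dimension the Dirichlet parameters $\alpha_j$ can tilt the location of a high minimum away from its Gaussian limit. We ask whether this tilt survives in infinite dimension. For Fourier series with all harmonics present there is a phase transition which does not depend on the amplitudes. If $|j|\alpha_j/\log^3|j|\to\infty$, then, given $\min X>u$, the location of the minimum becomes uniform as $u\to\infty$. If $\sum_j\alpha_j<\infty$, then the rescaled path converges and the tail of $\min X$ has exact asymptotics. The limiting location is not uniform when $\alpha_j=c|j|^{-\gamma}$ with $\gamma>1$ and $c$ small. The case $\gamma=1$ is left open. For general $\phi_j$ the overshoot is asymptotically exponential, and there is no tilt if no coordinate of the energy minimiser vanishes.
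\end{abstract}

\section{Introduction}
Let $\xi_1,\ldots,\xi_k$ be independent symmetric random variables with $\xi_i^2\sim\operatorname{Gamma}(\alpha_i,1/2)$, and let $A$ be a non-singular $k\times k$ matrix. The vector $\bm\xi$ is the product of a radius and an independent symmetrised Dirichlet direction in the sense of Fang and Fang \cite{FF}. It is standard Gaussian when every $\alpha_i$ equals $1/2$.

Suppose that all components of $A^\top\bm\xi$ exceed a high level $u$. In the Gaussian case, the law of the index of the smallest component converges to the minimiser of $\bm p^\top A^\top A\bm p$ over probability vectors. Hashorva \cite[Corollary 4.2]{H} found that the limit can be different in the Dirichlet case. Under a rank condition he showed that it is tilted by factors $|\xi_i|^{2\alpha_i-1}$, which come from coefficients that the conditioning confines to the scale $1/u$.

The Gaussian statement extends to processes. For a continuous centred Gaussian process on a compact set, the minimum energy determines the logarithmic tail of the minimum \cite{AMS}. The overshoot and the location were analysed for smooth processes by Chakrabarty and Samorodnitsky \cite{CS}; see \cite{WCS} for non-smooth ones. Hashorva and Novikov \cite{HN} proved that, whenever the minimum energy is positive, the overshoot is asymptotically exponential and every limit point of the location law minimises the energy. Exact Gaussian tail asymptotics in several regimes are given in \cite{DHN}.

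This paper asks whether the Dirichlet tilt survives when there are infinitely many coefficients. A natural test case is the random Fourier series
\begin{equation}\label{eq:fourier}
X(t)=\xi_0+\sum_{n\ge1}\bigl(\sigma_n\xi_n\cos2\pi nt+\sigma_{-n}\xi_{-n}\sin2\pi nt\bigr),\qquad t\in\R/\Z .
\end{equation}
Its energy is minimised by Lebesgue measure, and the cheapest way for it to stay above $u$ uses $\xi_0$ alone. Every other coefficient is therefore a possible source of tilt. For instance, let $\alpha_j=\alpha$ for all $j$, let $\sigma_1=\sigma_{-1}>0$, and delete the higher harmonics. Then $\min X$ is independent of the direction of $(\xi_1,\xi_{-1})$. At every level $u$, the conditional density of the location is proportional to $|\sin4\pi t|^{2\alpha-1}$.

Our main result, Theorem~\ref{theo:main}, shows that restoring all the higher harmonics destroys this tilt, however small their amplitudes are. Assume that all $\sigma_j$ are positive, that the Gaussian version of \eqref{eq:fourier} converges uniformly, and that the $\alpha_j$ are bounded. If
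\begin{equation}\label{eq:cond}
\lim_{|j|\to\infty}\frac{|j|\,\alpha_j}{\log^3|j|}=\infty,
\end{equation}
then no coefficient stays on the scale $1/u$, and the location is asymptotically uniform. If instead $\sum_j\alpha_j<\infty$, then every $\xi_j$ with $j\ne0$ stays on that scale. Theorem~\ref{theo:sum} then gives the exact tail, a functional limit, and a sufficient condition for a non-uniform location. For $\alpha_j=c|j|^{-\gamma}$ the two regimes are $\gamma<1$ and $\gamma>1$. As a preliminary step, Theorem~\ref{theo:gen} extends the overshoot theorem of \cite{HN} to general series with bounded Dirichlet parameters, and identifies the coefficients that can cause a tilt.

In general the law of \eqref{eq:fourier} is neither stationary nor log-concave, so these two Gaussian tools are unavailable. The proof of Theorem~\ref{theo:main} shows instead that the conditioned path comes close to its minimum only on a few short arcs. A given harmonic can then be shifted a long way, provided that the shift is cancelled on those arcs. The cancellation uses a sparse set of frequencies whose coefficients are far from zero, where the factors $|\xi_j|^{2\alpha_j-1}$ are almost constant.

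Three devices come from other fields. The pair of opposite, configuration-dependent deformations is taken from arguments of Mermin--Wagner type, in particular those of Pfister \cite{Pf}, Richthammer \cite{Ri}, and Mi\l o\'s and Peled \cite{MP}. Suitable sets of frequencies are found by the exponential potential method \cite{Ra}. One of them is selected by the exponential mechanism of McSherry and Talwar \cite{MT}.

Section~2 fixes the model. Section~3 states the theorems and gives two examples. Section~4 treats minima over several arcs and general Gumbel radii. The proofs are in Section~5, and the lemmas they use are in the appendix.

\section{Preliminaries}
Let $K$ be a compact metric space and let $\norm\cdot$ be the supremum norm on $C(K)$. Inequalities between functions are pointwise, and $V(f):=-\min_Kf$. We write $\mathcal E$ for a unit exponential random variable and $\Rightarrow$ for convergence in law. Gamma laws are parametrised by shape and rate.

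\begin{de}
For $i$ in a countable index set, let $\phi_i\in C(K)$, $\alpha_i>0$ and $\beta_i:=2\alpha_i-1$. Let $\xi_i$ be independent, with densities
\[
\frac{2^{-\alpha_i}}{\Gamma(\alpha_i)}|x|^{\beta_i}e^{-x^2/2},\qquad x\in\R .
\]
We call $X=\sum_i\xi_i\phi_i$ a symmetrised Dirichlet expansion. Its associated Gaussian series is $\sum_ig_i\phi_i$, with independent standard normal $g_i$.
\end{de}

The minimum energy is
\[
\sigma_*^2:=\min_{\nu}\sum_i\Bigl(\int\phi_i\,d\nu\Bigr)^2,
\]
where $\nu$ ranges over the probability measures on $K$. A minimising measure is called optimal.

\medskip\noindent\textbf{Assumption A1.} We have $\sup_i\alpha_i<\infty$, the associated Gaussian series converges uniformly almost surely, and $\sigma_*>0$.
\medskip

Under A1 the series $X$ also converges uniformly almost surely; see Lemma~\ref{lem:ld}. Moreover $\sum_i\phi_i^2$ converges uniformly, so the sequences $(\int\phi_i\,d\nu)_i$ form a compact convex subset of $\ell^2$. Write its unique element of least norm as $\sigma_*^2\bm h$, and put $\mu:=1/\sigma_*$ and $h:=\sum_ih_i\phi_i$. A probability measure $\nu$ is optimal exactly when $\int\phi_i\,d\nu=\sigma_*^2h_i$ for all $i$. From now on $\nu$ denotes an optimal measure. The variational inequality for the element of least norm gives
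\begin{equation}\label{eq:h}
h\ge1,\qquad\int h\,d\nu=1,\qquad\sum_ih_i^2=\mu^2 .
\end{equation}
As in \cite{H}, put
\[
L:=\{i:\ h_i=0,\ \alpha_i\ne1/2\}.
\]

Let $\uX:=\min_KX$, let $T$ be a measurable choice of minimiser, and set
\[
S_u:=u(\uX-u),\qquad \PP_u:=\PP\{\,\cdot\mid\uX>u\}.
\]
Expectation under $\PP_u$ is written $\EE_u$.

\begin{de}
An index $i$ is \emph{free} if $\alpha_i=1/2$, or if $u|\xi_i|\to\infty$ in $\PP_u$-probability as $u\to\infty$. We write $\mathcal V$ for the closed linear span in $C(K)$ of the $\phi_i$ with $i$ free.
\end{de}

\begin{de}
The \emph{Fourier model} is \eqref{eq:fourier} with $\sigma_j>0$ for all $j\ne0$. Thus $K=\R/\Z$, $\phi_0=1$ and $\phi_j=\sigma_je_j$, where $e_n(t)=\cos2\pi nt$ and $e_{-n}(t)=\sin2\pi nt$ for $n\ge1$.
\end{de}

In the Fourier model $\sigma_*=1$, $h=1$, $L=\{j\ne0:\alpha_j\ne1/2\}$, and Lebesgue measure is the only optimal measure. On $\R/\Z$ we write $|t|$ for the distance to $0$ and $|E|$ for the Lebesgue measure of a set $E$.

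Whenever $\phi_0=1$, put
\[
Y:=u(X-\xi_0),\qquad\Omega_u(v):=\PP\{\xi_0>u+v/u\}.
\]
Conditioning on $Y$ gives, for bounded measurable $\Psi$ and $s\ge0$,
\begin{equation}\label{eq:Y}
\EE\{\Psi(Y);S_u>s\}=\EE\{\Psi(Y)\,\Omega_u(V(Y)+s)\}.
\end{equation}
The hazard rate of $\xi_0$ at $z$ is equivalent to $z$ as $z\to\infty$. Hence
\begin{equation}\label{eq:haz}
-\Omega_u'(v)/\Omega_u(v)=(1+o(1))(1+v/u^2),\qquad u\to\infty,
\end{equation}
uniformly in $v\ge0$.

\section{Main Results}
The first theorem holds for general $\phi_i$. It shows that only indices which are not free can tilt the location.

\begin{theo}\label{theo:gen}
Under Assumption A1, every index outside $L$ is free, and the following hold as $u\to\infty$.
\begin{itemize}
\item[(i)] For $s\ge0$ and non-negative $\psi\in\mathcal V$,
\begin{equation}\label{eq:shift}
\PP_u\Bigl\{X>u+\frac{s+\psi}u\Bigr\}\to\exp\Bigl(-\mu^2s-\mu^2\int\psi\,d\nu\Bigr).
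\end{equation}
In particular, $S_u\Rightarrow\sigma_*^2\mathcal E$ under $\PP_u$.
\item[(ii)] Every weak limit point $(S,T_*)$ of $(S_u,T)$ under $\PP_u$ satisfies
\[
\EE\{\psi(T_*)\mid S>s\}=\int\psi\,d\nu,\qquad\psi\in\mathcal V,\ s\ge0 .
\]
\end{itemize}
If all indices are free, for instance if $L=\emptyset$, then the law of $T_*$ is optimal. If in addition the optimal measure is unique, then $(S_u,T)\Rightarrow(\sigma_*^2\mathcal E,T_*)$, where $T_*\sim\nu$ is independent of $\mathcal E$.
\end{theo}

In the Fourier model $L$ may contain every non-zero index. The main result says that these indices are nevertheless free under \eqref{eq:cond}.

\begin{theo}\label{theo:main}
Consider the Fourier model under Assumption A1, and suppose that \eqref{eq:cond} holds. Then $u|\xi_j|\to\infty$ in $\PP_u$-probability for every $j$. Consequently, under $\PP_u$,
\[
(S_u,T)\Rightarrow(\mathcal E,T_*),\qquad u\to\infty,
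\]
where $T_*$ is uniform on $\R/\Z$ and independent of $\mathcal E$. Moreover, for every continuous $\psi\ge0$,
\begin{equation}\label{eq:poisson}
\PP_u\{X>u+\psi/u\}\to\exp\Bigl(-\int_0^1\psi(t)\,dt\Bigr).
\end{equation}
\end{theo}

Suppose next that
\begin{equation}\label{eq:a}
a:=2\sum_{j\ne0}\alpha_j<\infty .
\end{equation}
Let $\omega_j$, $j\ne0$, be independent with densities $\alpha_j|x|^{\beta_j}$ on $[-1,1]$. Let $j_*$ be an independent index with $\PP\{j_*=j\}=2\alpha_j/a$, and put
\[
W:=\operatorname{sign}(\omega_{j_*})e_{j_*}+\sum_{j\ne0,\,j_*}\omega_je_j .
\]
This series converges absolutely almost surely, since $\EE|\omega_j|\le2\alpha_j$. If $f$ is continuous with mean zero, then $f+V(f)$ is non-negative with mean $V(f)$, so
\begin{equation}\label{eq:coef}
\Bigl|2\int_0^1fe_j\,dt\Bigr|\le2V(f),\qquad j\ne0 .
\end{equation}
In particular $V(W)\ge1/2$. Let $W^\circ$ have the law of $W$ reweighted by $V(W)^{-a}/\EE\{V(W)^{-a}\}$, and set
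\[
c_{\bm\alpha}:=\Gamma(1+a)\,\EE\{V(W)^{-a}\}\in(0,\infty),\qquad
\Pi(u):=\prod_{j\ne0}\PP\{\sigma_j|\xi_j|\le1/u\}.
\]

\begin{theo}\label{theo:sum}
Consider the Fourier model under Assumption A1, and suppose that \eqref{eq:a} holds.
\begin{itemize}
\item[(i)] The function $\Pi$ is regularly varying with index $-a$, and
\[
\PP\{\uX>u\}\sim c_{\bm\alpha}\,\Pi(u)\,\PP\{\xi_0>u\},\qquad u\to\infty .
\]
\item[(ii)] Let $G\sim\operatorname{Gamma}(a,1)$, $\mathcal E$ and $W^\circ$ be independent. Under $\PP_u$,
\begin{equation}\label{eq:path}
u(X-u)\Rightarrow\mathcal E+G\Bigl(1+\frac{W^\circ}{V(W^\circ)}\Bigr)\qquad\text{in }C(\R/\Z).
\end{equation}
The minimiser $T^\circ$ of $W^\circ$ is almost surely unique, and $(S_u,T)\Rightarrow(\mathcal E,T^\circ)$. The law $\nua$ of $T^\circ$ does not depend on the amplitudes $\sigma_j$.
\item[(iii)] Suppose also that $\sum_{j\ne0}\alpha_j\log|j|<\infty$, and put $a_-:=2\sum_{n\ge1}\alpha_{-n}$. Then there is $c'>0$ such that $\nua([-r,r])\ge c'r^{a_-}$ for $0<r<1/2$. In particular, $\nua$ has no bounded density if $a_-<1$.
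\end{itemize}
\end{theo}

\begin{remark}\label{rem:fail}
Under \eqref{eq:a}, relation \eqref{eq:path} shows that $u\xi_j$ is tight for every $j\ne0$. It also shows that $\norm{u(X-u)}$ is tight. Hence \eqref{eq:poisson} fails for any continuous $\psi\ge0$ with integral one and sufficiently large maximum. The passage from small deviations of $V(Y)$ to the tail of $\uX$ in part (i) parallels the Gaussian full-contact reduction in \cite[Section~1]{DHN}.
\end{remark}

\begin{example}[Power-law parameters]
In the Fourier model under A1, let $\alpha_j=c|j|^{-\gamma}$ for $j\ne0$, with $c>0$ and $\gamma\ge0$. If $\gamma<1$, the location is asymptotically uniform and \eqref{eq:poisson} holds, for every $c$. This includes constant parameters. If $\gamma>1$, then \eqref{eq:path} holds and \eqref{eq:poisson} fails, again for every $c$. If moreover $2c\sum_{n\ge1}n^{-\gamma}<1$, the limiting location is not uniform.
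\end{example}

\begin{remark}
We do not decide the range between \eqref{eq:cond} and \eqref{eq:a}, which contains $\gamma=1$. Nor do we prove that $\nua$ is non-uniform for every summable sequence. The critical exponent has an analogue in harmonic analysis, which is not used below. A random set containing each $n$ independently with probability $\alpha_n$ is almost surely a Sidon set when $n\alpha_n$ is bounded, and almost surely is not when $n\alpha_n\to\infty$; see \cite{KK}.
\end{remark}

\begin{example}[A surviving tilt with constant parameters]
The conclusion of Theorem~\ref{theo:main} depends on the system $(\phi_j)$. Take $K=\{0,1\}^{\mathbb N}$, $p\in(0,1)$, $\phi_0=1$, $\phi_j(t)=2^{-j}(t_j-p)$ for $j\ge1$, and $\alpha_j=\alpha$. Assumption A1 holds, and the optimal measures are those under which every $t_j$ has mean $p$. With $x_j=u2^{-j}\xi_j$,
\[
V(Y)=\sum_{j\ge1}\bigl(px_j^++(1-p)x_j^-\bigr),\qquad T_j=\bm1\{x_j<0\}.
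\]
By Lemma~\ref{lem:ld}, $V(Y)/u^2\to0$ in $\PP_u$-probability. Condition on $(x_j)_{j>n}$ and apply \eqref{eq:Y}, \eqref{eq:haz} and dominated convergence. This shows that $x_1,\ldots,x_n$ become independent, with density proportional to $|x|^{2\alpha-1}\exp(-px^+-(1-p)x^-)$. Thus $T$ converges in law to a Bernoulli sequence with success probability
\[
\frac{p^{2\alpha}}{p^{2\alpha}+(1-p)^{2\alpha}} .
\]
Unless $\alpha=1/2$ or $p=1/2$, this limit is not optimal.
\end{example}

\section{Applications}
For a Gaussian vector, the rescaled excesses of the active components become independent exponential variables. Under \eqref{eq:cond} the same is true of the minima over arcs.

\begin{korr}\label{korr:arcs}
Under the assumptions of Theorem~\ref{theo:main}, let $K_1,\ldots,K_n$ be closed arcs of positive length with disjoint interiors. Then, under $\PP_u$,
\[
\Bigl(u\bigl(\min_{K_l}X-u\bigr)\Bigr)_{l\le n}\Rightarrow\bigl(\mathcal E_l/|K_l|\bigr)_{l\le n},\qquad u\to\infty,
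\]
where the $\mathcal E_l$ are independent unit exponential variables.
\end{korr}

Under \eqref{eq:a}, put $\overline\alpha:=\alpha_0+a/2$ and $R_0:=(\sum_j\xi_j^2)^{1/2}$. Then $R_0^2\sim\operatorname{Gamma}(\overline\alpha,1/2)$, and $R_0$ is independent of $(\xi_j/R_0)_j$. The latter sequence has the symmetrised Dirichlet law on the unit sphere of $\ell^2$. We may therefore replace $R_0$ by any radius admitted in \cite{H}.

Let $R>0$ be independent of the $\xi_j$, with distribution function $F$ and tail $\overline F$. Write $F\in GMDA(w)$ if $F$ has infinite upper endpoint and $\overline F(u+x/w(u))/\overline F(u)\to e^{-x}$ for all real $x$.

\begin{korr}\label{korr:radial}
Under the assumptions of Theorem~\ref{theo:sum}, let $F\in GMDA(w)$, $X^F:=RX/R_0$ and $\lambda_u:=uw(u)$. Then
\[
\PP\{\min X^F>u\}\sim c_{\bm\alpha}\frac{2^{a/2-1}\Gamma(\overline\alpha)}{\Gamma(\alpha_0)}\,
\lambda_u^{-a/2}\,\Pi\bigl(\sqrt{\lambda_u}\bigr)\,\overline F(u),\qquad u\to\infty .
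\]
Given $\min X^F>u$, the law of the minimiser converges weakly to $\nua$.
\end{korr}

\section{Proofs}
\pf{Theorem}{theo:gen}
By Lemma~\ref{lem:ld}, $\xi_i/u\to h_i$ in $\PP_u$-probability. So every $i\notin L$ is free, and $h\in\mathcal V$.

Let $\psi=\sum_iy_i\phi_i$ be a finite combination over free indices. The likelihood ratio for the translation of $\bm\xi$ by $\bm y/u$ is
\[
\ell_u(\bm y)=\prod_i\Bigl|1+\frac{y_i}{u\xi_i}\Bigr|^{\beta_i}
\exp\Bigl(-\frac{y_i\xi_i}u-\frac{y_i^2}{2u^2}\Bigr).
\]
In $\PP_u$-probability, $\ell_u(\pm\bm y)\to c(\psi)^{\pm1}$, where
\[
c(\psi):=\exp\Bigl(-\sum_iy_ih_i\Bigr)=\exp\Bigl(-\mu^2\int\psi\,d\nu\Bigr).
\]
Translating in the two directions gives
\[
\EE_u\{\ell_u(-\bm y);X>u+\psi/u\}\le1,
\qquad\text{and}\qquad
\PP_u\{X>u+\psi/u\}=\EE_u\ell_u(\bm y)\quad\text{if }\psi\ge0 .
\]
The first relation gives $\limsup\PP_u\{X>u+\psi/u\}\le c(\psi)$, whatever the sign of $\psi$. The second and Fatou's lemma give the matching lower bound when $\psi\ge0$.

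Some partial sum of $h$ is strictly positive. Hence every element of $\mathcal V$ lies between two uniformly close finite combinations over free indices. This proves \eqref{eq:shift} for $s=0$.

For $s>0$, the lower bound follows from $s\le sh$ and \eqref{eq:h}. For the upper bound, fix $\ve>0$ and work on $\{\norm{X/u-h}\le\ve/2\}$, whose $\PP_u$-probability tends to one. On this event $X\ge(1+\ve/2)u$ wherever $h\ge1+\ve$. So, for large $u$, the inequality $X>u+(s+\psi)/u$ implies
\[
X>u+\frac1u\Bigl(\frac{sh}{1+\ve}+\psi\Bigr).
\]
Apply the case already proved and let $\ve\downarrow0$. This proves (i).

Now let $0\le\psi\in\mathcal V$ and $\ve\ge0$. The event $\{X>u+(r+\ve\psi)/u\}$ is contained in $\{S_u-\ve\psi(T)\ge r\}$. Use (i) and the portmanteau theorem, and integrate over $r>s$:
\[
\EE\bigl(S-s-\ve\psi(T_*)\bigr)^+\ge\mu^{-2}\exp\Bigl(-\mu^2s-\ve\mu^2\int\psi\,d\nu\Bigr).
\]
Equality holds at $\ve=0$. Comparing right derivatives there gives
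\[
\EE\{\psi(T_*)\mid S>s\}\le\int\psi\,d\nu .
\]
With $\psi=h$, this and \eqref{eq:h} show that $h(T_*)=1$ almost surely. For general $\psi\in\mathcal V$, apply the inequality to $\norm\psi h\pm\psi$ to obtain (ii). If all indices are free, (ii) says that the law of $T_*$ given $S>s$ is optimal for every $s\ge0$. The last two assertions follow. \QED

\pf{Theorem}{theo:main}
It suffices to prove the first assertion for a fixed index $i\ne0$. Indeed, we then have $\mathcal V=C(\R/\Z)$, and Theorem~\ref{theo:gen} gives the rest.

We use the Fej\'er kernel $\Fe(t)=N^{-1}(\sin\pi Nt/\sin\pi t)^2$. It takes values in $[0,N]$, has integral one, and satisfies
\begin{equation}\label{eq:fejer}
\Fe(t)\ge\frac{4N}{\pi^2}\quad\text{for }|t|\le\frac1{2N},\qquad
\int_{|t|>D/N}\Fe(t)\,dt\le\frac1{2D}\quad\text{for }D>0 .
\end{equation}

\step{Step 1: the conditional density.}
Put $x_j:=u\sigma_j\xi_j$, so that $Y=\sum_{j\ne0}x_je_j$. For $N>|i|$, let
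\[
I_N:=\{j:0<|j|<N\},\qquad x:=(x_j)_{j\in I_N},\qquad B:=\sum_{|j|\ge N}x_je_j,
\]
and identify $Y$ with $(x,B)$. Take as reference measure the product of Lebesgue measure and the unconditional law of $B$. By \eqref{eq:Y}, the density of $Y$ under $\PP_u$ is
\begin{equation}\label{eq:dens}
r_u(Y)\prod_{j\in I_N}|x_j|^{\beta_j},\qquad
r_u(Y)\propto\Omega_u(V(Y))\exp\Bigl(-\sum_{j\in I_N}\frac{x_j^2}{2u^2\sigma_j^2}\Bigr).
\end{equation}
By Lemma~\ref{lem:ld} there are $\ve_u\to0$ such that $\mathcal G_u:=\{\norm Y\le\ve_uu^2\}$ satisfies $\PP_u(\mathcal G_u)\to1$. For fixed $N$, \eqref{eq:haz} and the bound $|x_j|\le2\norm Y$ give
\begin{equation}\label{eq:ratio}
r_u(Y')=(1+o(1))\,e^{V(Y)-V(Y')}\,r_u(Y),\qquad u\to\infty .
\end{equation}
This holds uniformly over $Y=(x,B)\in\mathcal G_u$ and $Y'=(x',B)$ with $x'-x$ in a fixed bounded set.

\step{Step 2: an auxiliary set of frequencies.}
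Fix $b\ge2$, $\ve\in(0,1)$ and $D\ge4b$, and define
\begin{equation}\label{eq:par}
H:=\frac{10^4D^3}\ve,\qquad\kappa:=\frac{360DH}\ve,\qquad
\eta:=\frac1{D\kappa},\qquad C_1:=2D\kappa .
\end{equation}
Below, $N$ is fixed sufficiently large in terms of these constants, and then $u$ is taken large. Put $Q:=4C_1\log(2N)$, and let $m=m(N)$ be as in Lemma~\ref{lem:sparse}. Call an $m$-element set $\Lambda\subset I_N\setminus\{i\}$ \emph{admissible} if
\begin{equation}\label{eq:adm}
k_\Lambda(t,s):=\frac2m\sum_{j\in\Lambda}e_j(t)e_j(s)
\quad\text{satisfies}\quad
\sup_{t,s}\Bigl|k_\Lambda(t,s)-\frac{\Fe(t-s)}N\Bigr|\le\eta .
\end{equation}

Enlarge the probability space as follows. Given $Y$, draw an admissible set $\Lambda$ with probability
\[
q(\Lambda\mid x)\propto\exp\Bigl(\frac m{C_1}\min_{j\in\Lambda}|x_j|\Bigr).
\]
There are at most $(2N)^m$ admissible sets. If one of them has $\min_\Lambda|x_j|>Q$, then the chosen one has $\min_\Lambda|x_j|\le Q/2$ with probability at most
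\[
(2N)^me^{-mQ/(2C_1)}=(2N)^{-m}.
\]
So, by Lemma~\ref{lem:sparse}, for large $N$ the event
\[
\mathcal G:=\mathcal G_u\cap\Bigl\{\min_{j\in\Lambda}|x_j|>Q/2\Bigr\}
\]
satisfies $\limsup_u\PP_u(\mathcal G^c)\le\ve$.

Let $\rho(Y,\Lambda)$ be the joint density, namely \eqref{eq:dens} multiplied by $q(\Lambda\mid x)$. Suppose that $(Y,\Lambda)\in\mathcal G$. Let $Y'$ be obtained by moving $x_i$ by at most $D$ and each $x_j$, $j\in\Lambda$, by at most $C_1/m$. Then, for large $N$ and $u$,
\begin{equation}\label{eq:move}
\rho(Y',\Lambda)\ge\tfrac1{10}\,|x_i'/x_i|^{\beta_i}\,e^{V(Y)-V(Y')}\rho(Y,\Lambda).
\end{equation}
To see this, note first that $q$ does not involve $x_i$. Its numerator and its normalising sum each change by a factor at most $e$, so $q(\Lambda\mid x')\ge e^{-2}q(\Lambda\mid x)$. Next, $|x_j'/x_j-1|\le1/(2m\log(2N))$ for $j\in\Lambda$, and the $\beta_j$ are bounded. Hence $\prod_{j\in\Lambda}|x_j'/x_j|^{\beta_j}\to1$ uniformly as $N\to\infty$. Since $e^{-2}>1/10$, \eqref{eq:move} follows from \eqref{eq:ratio}.

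\step{Step 3: the path is near its minimum on few arcs.}
Put $Z:=Y+V(Y)\ge0$ and, for $d>0$,
\[
Z_d(s):=\min_{|t-s|\le d/N}Z(t),\qquad E_d:=\{s:Z_d(s)\le H\}.
\]
We claim that
\begin{equation}\label{eq:near}
\EE_u\{N|E_{1/2}|;\mathcal G\}\le120H .
\end{equation}

Fix $s$, and consider $(Y,\Lambda)\in\mathcal G$ with $s\in E_{1/2}$. For $0\le r\le6H$ put
\[
Y_r:=Y-rk_\Lambda(\cdot,s),\qquad v(r):=V(Y_r).
\]
Let $\tau$ be a Borel choice of minimiser on $C(\R/\Z)$. The function $v$ is convex and Lipschitz, and $v'(r)=k_\Lambda(\tau(Y_r),s)\ge-\eta$ almost everywhere.

There is $t$ with $|t-s|\le1/(2N)$ and $Z(t)\le H$. By \eqref{eq:fejer} and \eqref{eq:adm}, $k_\Lambda(t,s)\ge1/3$. Hence $v(6H)\ge v(0)-H+2H\ge v(0)+1$, and therefore
\[
1-e^{-1}\le\int_0^{6H}e^{v(0)-v(r)}v'(r)\,dr
\le\frac1N\int_0^{6H}e^{v(0)-v(r)}\Fe(\tau(Y_r)-s)\,dr+6H\eta\,e^{6H\eta}.
\]
Since $6H\eta\le1/10$, the last integral is at least $N/2$.

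The passage from $Y$ to $Y_r$ moves only the coordinates in $\Lambda$, each by at most $12H/m\le C_1/m$. So \eqref{eq:move} gives
\[
N\rho(Y,\Lambda)\le20\int_0^{6H}\rho(Y_r,\Lambda)\,\Fe(\tau(Y_r)-s)\,dr .
\]
For fixed $r$, $s$ and $\Lambda$, the map $Y\mapsto Y_r$ is a translation of $x$. Integration therefore yields
\[
N\,\PP_u\bigl(\mathcal G\cap\{s\in E_{1/2}\}\bigr)\le120H\,\EE_u\Fe(\tau(Y)-s).
\]
Integrating over $s$ proves \eqref{eq:near}.

If a maximal $1/N$-separated subset of $\{Z\le H\}$ has $n$ points, then $N|E_{1/2}|\ge n$ and $N|E_D|\le2(D+1)n\le3Dn$. By \eqref{eq:near} and Markov's inequality,
\begin{equation}\label{eq:good}
\mathcal G':=\mathcal G\cap\{N|E_D|\le\kappa\}
\quad\text{satisfies}\quad
\limsup_{u\to\infty}\PP_u(\mathcal G'^{\,c})\le2\ve .
\end{equation}

\step{Step 4: two opposite deformations.}
For a bounded measurable function $f$, put
\[
\mathcal Kf(t):=N\int_0^1k_\Lambda(t,s)f(s)\,ds=\sum_{j\in\Lambda}c_j(f)e_j(t),
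\qquad c_j(f):=\frac{2N}m\int_0^1fe_j\,ds .
\]
Convolution with $\Fe$ is a contraction on $L^2$. So \eqref{eq:adm} gives
\begin{gather}
\norm{\mathcal Kf-\Fe*f}\le\eta N\norm f_{L^1},\label{eq:K1}\\
\sum_{j\in\Lambda}c_j(f)^2=\frac{2N^2}m\iint k_\Lambda(t,s)f(t)f(s)\,dt\,ds
\le\frac2m\bigl(N\norm f_{L^2}^2+\eta N^2\norm f_{L^1}^2\bigr).\label{eq:K2}
\end{gather}
For $|y|\le D$ define
\[
f_Y(s):=e_i(s)\Bigl(1-\frac{Z_D(s)}H\Bigr)^+,\qquad
\Theta_yY:=Y+y\,(e_i-\mathcal Kf_Y).
\]
The function $f_Y$ is bounded by one and vanishes outside $E_D$. Also
\begin{equation}\label{eq:lip}
\norm{f_Y-f_{Y'}}\le2\norm{Y-Y'}/H .
\end{equation}
For fixed $B$ and $\Lambda$, the map $\Theta_y$ is thus a Lipschitz map of $x$. It adds $y$ to $x_i$ and leaves the coordinates outside $\Lambda\cup\{i\}$ unchanged. On $\mathcal G'$ it moves each $x_j$, $j\in\Lambda$, by at most $2D\kappa/m=C_1/m$. It has three further properties on $\mathcal G'$.

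\smallskip
(a) \emph{We have $V(\Theta_yY)\le V(Y)+3$.}
Put $g:=e_i-\mathcal Kf_Y$. By \eqref{eq:K1}, $\norm{\mathcal Kf_Y-\Fe*f_Y}\le\eta\kappa=1/D$, so $\norm g\le3$. If $Z(t)\ge3D$, then $Z(t)+yg(t)\ge0$. If $Z(t)<3D$, then $Z_D(s)<3D$ whenever $|s-t|\le D/N$. For such $s$ and large $N$,
\[
|f_Y(s)-e_i(t)|\le\frac{3D}H+\frac{2\pi|i|D}N\le\frac1D .
\]
By \eqref{eq:fejer}, the remaining $s$ contribute at most $1/D$ to $|\Fe*f_Y(t)-e_i(t)|$. Hence $|g(t)|\le3/D$. In both cases $Z(t)+yg(t)\ge-3$, which is the claim.

\smallskip
(b) \emph{For fixed $B$ and $\Lambda$, the map $\Theta_y$ is injective on $\mathcal G'$.}
Suppose that $\Theta_yY=\Theta_yY'$. Then $Y-Y'=y\mathcal K(f_Y-f_{Y'})$, and $f_Y-f_{Y'}$ vanishes outside a set of measure at most $2\kappa/N$. By \eqref{eq:K1} and \eqref{eq:lip},
\[
\norm{Y-Y'}\le D(1+2\eta\kappa)\frac2H\norm{Y-Y'}\le\frac{4D}H\norm{Y-Y'}.
\]
Since $4D<H$, we get $Y=Y'$.

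\smallskip
(c) \emph{The Jacobian determinants $J_y$ of $\Theta_y$ satisfy $|J_y|+|J_{-y}|\ge1$ almost everywhere on $\mathcal G'$.}
At points of differentiability, $J_y=\det(\mathrm{Id}-yM)$, where
\[
M:=\bigl(\partial c_j(f_Y)/\partial x_l\bigr)_{j,l\in\Lambda}.
\]
The difference quotient $(f_{Y+re_l}-f_Y)/r$ is bounded by $2/H$. It vanishes outside $\{Z_D\le H+2|r|\}$, whose measure tends to $|E_D|\le\kappa/N$ as $r\to0$. Apply \eqref{eq:K2} to this quotient and let $r\to0$:
\[
\sum_{j\in\Lambda}M_{jl}^2\le\frac8{mH^2}(\kappa+\eta\kappa^2)\le\frac{16\kappa}{mH^2}.
\]
Summing over the $m$ values of $l$ and using \eqref{eq:par} gives
\[
y^2\sum_{j,l}M_{jl}^2\le\frac{16D^2\kappa}{H^2}\le\frac34 .
\]
Let $z_1,\ldots,z_m$ be the complex eigenvalues of $M$. Schur's inequality states that $\sum_l|z_l|^2\le\sum_{j,l}M_{jl}^2$. Therefore
\[
|J_yJ_{-y}|=\prod_l|1-y^2z_l^2|\ge1-y^2\sum_l|z_l|^2\ge\frac14 ,
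\]
and (c) follows from the inequality between arithmetic and geometric means.

\step{Step 5: conclusion.}
Let $\mathcal A:=\mathcal G'\cap\{1\le|x_i|\le b\}$ and $y\in[D/2,D]$. On $\mathcal A$ we have $D/4\le|x_i\pm y|\le2D$. By \eqref{eq:move} and (a),
\[
\rho(\Theta_{\pm y}Y,\Lambda)\ge c_bD^{\beta_i}\rho(Y,\Lambda)\qquad\text{on }\mathcal A,
\]
where $c_b>0$ depends only on $b$ and $\alpha_i$. Both images of $\mathcal A$ lie in $\{||x_i|-y|\le b\}$. The area formula for Lipschitz maps, together with (b) and (c), gives
\[
2\,\PP_u\bigl\{\bigl||x_i|-y\bigr|\le b\bigr\}\ge c_bD^{\beta_i}\,\PP_u(\mathcal A).
\]
The integral of the left-hand side over $y\in[D/2,D]$ is at most $4b$. Since $\beta_i+1=2\alpha_i$, this and \eqref{eq:good} give
\[
\limsup_{u\to\infty}\PP_u\{1\le|x_i|\le b\}\le2\ve+\frac{8b}{c_b}D^{-2\alpha_i}.
\]
Letting $D\to\infty$ and $\ve\downarrow0$ shows that the limit is zero for every $b\ge2$.

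Finally, $|x|^{\beta_i}$ is integrable at zero. So \eqref{eq:dens} and \eqref{eq:ratio}, applied to the coordinate $x_i$ alone, give
\[
\PP_u\{|x_i|\le1\}\le C\,\PP_u\{1\le|x_i|\le2\}+o(1)
\]
for a constant $C$. Hence $|x_i|\to\infty$ in $\PP_u$-probability. \QED

\pf{Theorem}{theo:sum}
Again put $x_j:=u\sigma_j\xi_j$, now for all $j\ne0$, and let $|x|_\infty:=\sup_j|x_j|$. Then $\Pi(u)=\PP\{|x|_\infty\le1\}$. This is positive by the Borel--Cantelli lemma, since $\sigma_j\xi_j\to0$ almost surely.

For $r\ge1$, the ratio $\PP\{|x_j|\le r\}/\PP\{|x_j|\le1\}$ lies in $[1,r^{2\alpha_j}]$ and tends to $r^{2\alpha_j}$ as $u\to\infty$. By \eqref{eq:a},
\begin{equation}\label{eq:rv}
r^a\ge\frac{\PP\{|x|_\infty\le r\}}{\Pi(u)}=\frac{\Pi(u/r)}{\Pi(u)}\to r^a .
\end{equation}
In particular $\Pi$ is regularly varying with index $-a$.

Given $|x|_\infty\le r$, the variables $x_j/r$ are independent and converge in law to $\omega_j$. Their moduli are stochastically smaller than $|\omega_j|$. As $\sum_j\EE|\omega_j|<\infty$, the convergence holds in $\ell^1$. Under this conditioning, $Y/r$ therefore converges in law in $C(\R/\Z)$ to $Y_\omega:=\sum_j\omega_je_j$.

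The variables $-\log|\omega_j|$ are independent and exponential, with summable rates $2\alpha_j$. By lack of memory, $|\omega|_\infty$ has density $az^{a-1}$ on $(0,1)$ and is independent of $Y_\omega/|\omega|_\infty$, which has the law of $W$.

By \eqref{eq:haz}, $\Omega_u(v)/\Omega_u(0)$ is at most $e^{-v/2}$ for large $u$, and tends to $e^{-v}$ uniformly in $v\ge0$. Let $\Psi$ be continuous with $|\Psi|\le1$, and divide \eqref{eq:Y} by $\Omega_u(0)\Pi(u)$. For an integer $r\ge1$, \eqref{eq:coef} and \eqref{eq:rv} bound the contribution of $\{|x|_\infty>r\}$ by $\sum_{n\ge r}(n+1)^ae^{-n/4}$. Letting $u\to\infty$ and then $r\to\infty$, we obtain
\begin{align*}
\frac{\EE\{\Psi(Y);S_u>s\}}{\PP\{\xi_0>u\}\,\Pi(u)}
&\to e^{-s}\int_0^\infty\EE\bigl\{\Psi(zW)e^{-zV(W)}\bigr\}\,az^{a-1}\,dz\\
&=c_{\bm\alpha}\,e^{-s}\,\EE\,\Psi\bigl(GW^\circ/V(W^\circ)\bigr).
\end{align*}
This proves (i). It also proves \eqref{eq:path}, because $u(X-u)=S_u+V(Y)+Y$.

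With the other coefficients fixed, $V(Y_\omega)$ is a convex function of $(\omega_1,\omega_{-1})$. Every minimiser $t$ of $Y_\omega$ provides the subgradient $-(\cos2\pi t,\sin2\pi t)$. A convex function is differentiable almost everywhere, so the minimiser is almost surely unique. The same then holds for $W$ and $W^\circ$, and the continuous mapping theorem completes (ii).

For (iii), consider the event
\[
\omega_1\le-\frac12,\qquad|\omega_n|\le\frac1{10n^4}\ \ (n\ge2),\qquad
|\omega_{-n}|\le\frac r{10n^4}\ \ (n\ge1).
\]
Since $\sum_j\alpha_j\log|j|<\infty$, its probability is a positive constant times $r^{a_-}$. For $|t|\le1/2$ we have
\[
1-\cos2\pi nt\le n^2(1-\cos2\pi t),\qquad1-\cos2\pi t\ge8t^2,\qquad|\sin2\pi nt|\le2\pi n|t| .
\]
On the event, these inequalities give $Y_\omega(t)-Y_\omega(0)\ge3t^2-r|t|$. So the minimiser lies in $[-r,r]$. Also $V(Y_\omega/|\omega|_\infty)\le3$ there, so the weight defining $W^\circ$ is bounded below. This proves (iii). \QED

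\pf{Corollary}{korr:arcs}
For $s_1,\ldots,s_n\ge0$, the joint survival function equals $\PP_u\{X>u+\psi/u\}$ with $\psi=\max_ls_l\bm1_{K_l}$. Enclose $\psi$ between non-negative continuous functions whose integrals are arbitrarily close to $\sum_ls_l|K_l|$, and apply \eqref{eq:poisson}. \QED

\pf{Corollary}{korr:radial}
Put $\uU:=\uX/R_0$, which is less than one almost surely. On $\{\uU>0\}$ put $\Delta:=(\uU^{-2}-1)/2$. The convexity argument above shows that $T$ is almost surely unique, so $(\uU,T)$ is independent of $R_0$.

Let $\psi$ be continuous and strictly positive. We have
\[
\PP\{R_0>u\}\sim\frac{2^{1-\overline\alpha}}{\Gamma(\overline\alpha)}u^{2\overline\alpha-2}e^{-u^2/2}.
\]
Conditioning on $(\uU,T)$ and using Theorem~\ref{theo:sum}, we get
\[
\mathcal L(u^2):=\EE\{\psi(T)e^{-u^2\Delta};\uU>0\}
\sim\frac{\EE\{\psi(T);\uX>u\}}{\PP\{R_0>u\}}
\sim c_{\bm\alpha}\frac{2^{a/2-1}\Gamma(\overline\alpha)}{\Gamma(\alpha_0)}u^{-a}\Pi(u)\int\psi\,d\nua .
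\]
For the first equivalence, note that $\{\uU\le1-\ve\}$ contributes exponentially little to both sides, for every $\ve>0$.

Thus $\mathcal L$ is regularly varying with index $-a$. Since $\Delta\sim1-\uU$ as $\uU\uparrow1$, Karamata's Tauberian theorem gives
\[
\EE\{\psi(T);\uU>1-1/\lambda\}\sim\mathcal L(\lambda)/\Gamma(1+a),\qquad\lambda\to\infty .
\]
Apply Lemma~\ref{lem:product} to the law of $\uU$ reweighted by $\psi(T)\bm1\{\uU>0\}$. This gives $\EE\{\psi(T);R\uU>u\}\sim\mathcal L(\lambda_u)\overline F(u)$, and both claims follow. \QED

\appendix
\section{Auxiliary results}
\begin{lem}\label{lem:ld}
Under Assumption A1, the series $X$ converges uniformly almost surely, and $\log\PP\{\uX>u\}\sim-\mu^2u^2/2$ as $u\to\infty$. In $\PP_u$-probability, $\xi_i/u\to h_i$ for every $i$, and $\norm{X/u-h}\to0$.
\end{lem}

\pf{Lemma}{lem:ld}
Enumerate the indices by $\mathbb N$. As the $\alpha_i$ are bounded, there is $c\ge1$ with $\PP\{|\xi_i|>z\}\le c\,\PP\{2|g_i|>z\}$ for all $i$ and $z>0$. The comparison principle \cite[Lemma 4.6]{LT} then gives
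\[
\EE\,\Psi\Bigl(\Bigl\|\sum\xi_i\phi_i\Bigr\|\Bigr)\le\EE\,\Psi\Bigl(2c\Bigl\|\sum g_i\phi_i\Bigr\|\Bigr)
\]
for finite sums and convex increasing $\Psi\ge0$. So the series $X$ converges in mean in $C(K)$, and hence almost surely by the It\^o--Nisio theorem.

Put $X_{>n}:=\sum_{i>n}\xi_i\phi_i$. Since $\norm{\sum_{i>n}\phi_i^2}\to0$, the same comparison and Gaussian concentration show that, for each $\theta>0$, $\EE\exp(\theta\norm{X_{>n}}^2)<\infty$ when $n$ is large. Given $\ve\in(0,1/2)$, every sufficiently large $n$ therefore satisfies
\[
\PP\{\norm{X_{>n}}>\ve u/4\}=O(e^{-\mu^2u^2}),\qquad
(1+\ve)\sum_{i\le n}h_i\phi_i>1+\frac\ve2 .
\]

Let $\bm y:=(\xi_1/u,\ldots,\xi_n/u,0,\ldots)$. The event $\{\uX>u\}$ occurs if $\norm{X_{>n}}\le\ve u/4$ and $(y_i)_{i\le n}$ is close enough to $(1+\ve)(h_i)_{i\le n}$. As $\ve$ is arbitrary,
\[
\liminf_{u\to\infty}u^{-2}\log\PP\{\uX>u\}\ge-\mu^2/2 .
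\]

Conversely, suppose that $\uX>u$ and $\norm{X_{>n}}\le\ve u$. Integration against $\nu$ gives $\langle\bm y,\bm h\rangle\ge(1-\ve)\mu^2$. In the $\ell^2$ norm this implies
\[
|\bm y|^2\ge|\bm y-\bm h|^2+(1-2\ve)\mu^2 .
\]
Since $u^2|\bm y|^2$ has a Gamma law with rate $1/2$, we have $\log\PP\{|\bm y|^2\ge z\}\sim-zu^2/2$ for $z>0$. This gives the matching upper bound, and also
\[
\PP_u\{|\bm y-\bm h|^2>3\ve\mu^2\}\to0 .
\]
The remaining assertions follow, because $\norm{X/u-h}\le\norm{X_{>n}}/u+\norm{\sum_i\phi_i^2}^{1/2}|\bm y-\bm h|$. \QED

The next two lemmas concern the Fourier model under A1. They use the notation of Step~1 in the proof of Theorem~\ref{theo:main}, and no result from its later steps. Put
\[
\delta:=\tfrac14\min\Bigl(1,\min_{j\in I_N}\alpha_j\Bigr).
\]

\begin{lem}\label{lem:small}
There is an absolute constant $C_0$ with the following property. If $N\ge2$, $N\delta\ge\log N$, $Q>0$ and $J\subset I_N$, then
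\[
\limsup_{u\to\infty}\PP_u\{|x_j|\le Q\text{ for all }j\in J\}
\le2\exp\bigl(C_0Q\sqrt{N\delta\log N}-\delta\,\#J\bigr).
\]
\end{lem}

\pf{Lemma}{lem:small}
Let $\zeta_j$, $j\in J$, be independent. Each equals zero with probability $1-\delta$, and is otherwise uniform on $\{2Q<|z|\le3Q\}$. Put $P:=\sum_{j\in J}\zeta_je_j$.

For each $t$, the value $P(t)$ is a sum of independent centred terms bounded by $3Q$, with total variance at most $18N\delta Q^2$. The norm of a trigonometric polynomial of degree less than $N$ is at most twice its largest modulus at $7N$ equidistant points. Bernstein's inequality and a union bound therefore give, for a suitable $C_0$,
\[
\PP\{\norm P\le\Delta_N\}\ge\tfrac12,\qquad\Delta_N:=C_0Q\sqrt{N\delta\log N}.
\]
By \eqref{eq:ratio}, uniformly in $Y\in\mathcal G_u$,
\begin{equation}\label{eq:sprinkle}
r_u(Y)\le(2+o(1))\,e^{\Delta_N}\,\EE_\zeta\,r_u(Y+P).
\end{equation}

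The measure $|z|^{\beta_j}\bm1\{|z|\le Q\}\,dz$ has mass $Q^{2\alpha_j}/\alpha_j$. Its convolution with the law of $\zeta_j$ has density $(1-\delta)|z|^{\beta_j}$ for $|z|\le Q$, and density zero for $|z|>4Q$. For $Q<|z|\le4Q$ the density is at most
\[
\frac{\delta Q^{\beta_j}}{2\alpha_j}\le\frac{Q^{\beta_j}}8\le(1-\delta)|z|^{\beta_j},
\]
because $\beta_j>-1$. So the convolution is dominated everywhere by $(1-\delta)|z|^{\beta_j}\,dz$.

Multiply \eqref{eq:sprinkle} by $\prod_{j\in I_N}|x_j|^{\beta_j}$ and integrate over $\mathcal G_u\cap\{\max_J|x_j|\le Q\}$. By \eqref{eq:dens}, this event has $\PP_u$-probability at most $(2+o(1))e^{\Delta_N}(1-\delta)^{\#J}$. As $\PP_u(\mathcal G_u)\to1$, the claim follows. \QED

\begin{lem}\label{lem:sparse}
Suppose that \eqref{eq:cond} holds. Fix $i\ne0$, $\eta\in(0,1)$ and $C>0$, and put
\[
Q:=C\log(2N),\qquad m:=\lceil25\eta^{-2}\log(2N^4)\rceil .
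\]
Let $\mathcal B_N$ be the event that some $m$-element set $\Lambda\subset I_N\setminus\{i\}$ satisfies both \eqref{eq:adm} and $\min_{j\in\Lambda}|x_j|>Q$. Then
\[
\lim_{N\to\infty}\limsup_{u\to\infty}\PP_u(\mathcal B_N^c)=0 .
\]
\end{lem}

\pf{Lemma}{lem:sparse}
The numbers $\varpi_j:=(1-|j|/N)/(N-1)$ form a probability vector on $I_N$, and
\begin{equation}\label{eq:mean}
2\sum_{j\in I_N}\varpi_je_j(t)e_j(s)=\frac{\Fe(t-s)-1}{N-1}=\frac{\Fe(t-s)}N+O(1/N).
\end{equation}
Let $t$ and $s$ range over the grid of $N^2$ equidistant points, and consider the $2N^4$ functions
\[
\chi(j)=\pm\Bigl(e_j(t)e_j(s)-\sum_l\varpi_le_l(t)e_l(s)\Bigr),\qquad j\in I_N .
\]
Put $\theta:=\eta/5$. Each $\chi$ has $\varpi$-mean zero and takes values in an interval of length two. Hoeffding's lemma gives $\sum_j\varpi_je^{\theta\chi(j)}\le e^{\theta^2/2}$.

For $\Lambda\subset I_N$ define
\begin{gather*}
\Phi(\Lambda):=\sum_\chi\exp\Bigl(\theta\sum_{j\in\Lambda}\chi(j)\Bigr),\\
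J(\Lambda):=\bigl\{j\in I_N\setminus(\Lambda\cup\{i\}):\ \Phi(\Lambda\cup\{j\})\le e^{\theta^2}\Phi(\Lambda)\bigr\}.
\end{gather*}
If $\#\Lambda<m$ and $N$ is large, Markov's inequality and the bound $\varpi_j\le1/(N-1)$ give
\[
\#J(\Lambda)\ge(1-e^{-\theta^2/2})(N-1)-m\ge\theta^2N/4 .
\]
These sets $J(\Lambda)$ are deterministic, and there are at most $(2N)^m$ of them.

The function $n^{-1}\log^3n$ is eventually decreasing, so \eqref{eq:cond} implies $N\delta/\log^3N\to\infty$. Consider the event that one of the sets $J(\Lambda)$ contains no $j$ with $|x_j|>Q$. By Lemma~\ref{lem:small}, the upper limit of its probability as $u\to\infty$ is at most
\[
2\exp\Bigl(m\log(2N)+C_0C\log(2N)\sqrt{N\delta\log N}-\frac{\theta^2N\delta}4\Bigr).
\]
This tends to zero as $N\to\infty$.

Outside that event, start from $\Lambda=\emptyset$ and repeatedly add an index $j\in J(\Lambda)$ with $|x_j|>Q$. After $m$ steps,
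\[
\Phi(\Lambda)\le2N^4e^{m\theta^2}\le e^{2m\theta^2}.
\]
Hence $m^{-1}\sum_{j\in\Lambda}\chi(j)\le2\theta$ for every $\chi$. By \eqref{eq:mean},
\[
\Bigl|k_\Lambda(t,s)-\frac{\Fe(t-s)}N\Bigr|\le4\theta+O(1/N)
\]
on the grid. Both kernels are Lipschitz with constant $O(N)$, so a bound of the same form holds for all $t$ and $s$. For large $N$ this gives \eqref{eq:adm}. \QED

The last lemma is the Gumbel case of the product-tail theorem of Hashorva, Pakes and Tang \cite{HPT}.

\begin{lem}\label{lem:product}
Let $R\sim F\in GMDA(w)$ be independent of a random variable $U\in(0,1)$. Suppose that $\lambda\mapsto\PP\{U>1-1/\lambda\}$ is regularly varying with index $-a<0$. Then
\[
\PP\{RU>u\}\sim\Gamma(1+a)\,\PP\Bigl\{U>1-\frac1{uw(u)}\Bigr\}\,\overline F(u),\qquad u\to\infty .
\]
\end{lem}

\end{document}
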